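# A Short Proof of the Complexity Bound for the Interior Hybrid Proximal Extragradient Method.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence and iteration-complexity results of Sicre and Svaiter for their short-step interior hybrid proximal extragradient algorithm, applied to solvable linear monotone complementarity problems. The algorithm, the range of its parameters, and the constants are unchanged. The proof consists of two elementary lemmas and a count, and it uses neither enlargements of monotone operators nor the theory of inexact proximal methods. It also closes a gap of a factor of two in the original estimate for the extragradient step. For large tolerances, where the stated bound can be negative, we prove the bound with its positive part.

## 1 Introduction.

This work deals with an infeasible path-following method for the Linear Monotone Complementarity Problem (LMCP). The logarithmic central path exists only when the problem has strictly feasible points. Sicre and Svaiter [10] removed this restriction by following the central path of a log-quadratic barrier, a kind of function due to Auslender, Teboulle, and Ben-Tiba [1]. Their algorithm IHPE1 either increases the path parameter or moves the base point of the quadratic term, and then takes one Newton step. The base point is moved by a relaxed step of the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [11].

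The main result of [10], Theorem 5.5, bounds the number of iterations needed to find an $\epsilon$-solution of a solvable problem. The bound is the sum of a term of order $\sqrt n\log(1/\epsilon)$ and a term proportional to the squared distance from the initial base point to the solution set. Its proof recasts the LMCP as a maximal monotone inclusion, places the residual in an enlargement of the operator [2, 3], verifies the HPE relative error criterion, and invokes a lemma of [11]. Positivity of the iterates is obtained by a continuity argument along the Newton segment. We know of no other proof of this theorem. Related combinations of proximal and interior point techniques [8, 9] concern different algorithms.

We prove the theorem, together with the convergence results that precede it ([10, Theorems 5.1 and 5.3]), without these tools. Three observations make this possible.

1. Both updates displace the linear residual along the same vector, so one triangle inequality gives both step sizes.
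2. The progress of the base point follows from one inner-product inequality and the expansion of a square. No error criterion has to be chosen or verified.
3. The Newton step can be analyzed at its endpoint alone. Positivity follows from the signs of a sum and a product.

The direct computation is also sharper. In the version of [10] cited here, inequality (33) gives only half of the decrease $\hat h$ that is defined in (34) and used in the theorems. We obtain the full value.

The plan of recentering and counting the two kinds of iterations is that of [10]. The expansion of the square in Lemma 4.1 is the computation underlying the HPE method [11], specialized to our problem. In Lemma 3.1, the separation of positive and negative products is a device of Mizuno, Todd, and Ye [6], and the sign argument is a variant of one familiar from early short-step analyses [4, 7]. Inequality (8) is the content, for the LMCP, of the enlargement inclusion in [3]. These references are given for credit only, since every step is proved below.

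Section 2 states the problem and the algorithm. Sections 3 and 4 contain the two lemmas, and Section 5 proves the theorem. The Appendix treats large tolerances, which the counting argument of [10] does not reach. Nothing else depends on it.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e=(1,\dots,1)$, and $X$, $Y$ are the diagonal matrices built from the vectors $x$, $y$. Inequalities between vectors are componentwise. For background on the LMCP see [5].

## 2 The Log-Quadratic Residuals and the Algorithm.

In this section we recall the algorithm of [10], written in scaled variables.

Let $b\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ be positive semi-definite, not necessarily symmetric. The LMCP asks for $x$ with

$$x\ge0,\qquad Mx+b\ge0,\qquad\langle x,Mx+b\rangle=0.\tag{1}$$

Its solution set $S^*$ is closed. A *complementary pair* is a pair $(x^*,Mx^*+b)$ with $x^*\in S^*$. An *$\epsilon$-solution* is a pair $(x,y)\ge0$ with $\|Mx+b-y\|\le\epsilon$ and $\langle x,y\rangle\le\epsilon$.

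Fix $\nu>0$ and $\beta_1\in(0,2/3)$, and set

$$\beta_2=\frac{\beta_1^2}{2(1-\beta_1)},\qquad\Delta=\beta_1-\beta_2,\qquad R=\sqrt{4n+1}.$$

Then $0<\beta_2<\beta_1$, $0<\Delta<1$, and $R>2$. The constants of [10] are

$$\hat\rho=\frac{\Delta}{\beta_2+R+\sqrt n},\qquad\hat h=\frac{(1-\beta_2)\Delta R}{2\nu},\qquad H=\max\{(1+\beta_2)n,\ \sqrt\nu\,R\}.$$

A *state* is a quadruple $(x,y,\lambda,\bar x)$ with $x,y\in\mathbb R^n_{++}$, $\lambda>0$, and base point $\bar x\in\mathbb R^n$. To each state we attach

$$z=\frac{\lambda}{\sqrt\nu}(Mx+b-y),\qquad u=\sqrt\nu\,(x-\bar x),\qquad p=z+u,\qquad q=\lambda Xy-e.\tag{2}$$

The log-quadratic central path is given by $p=q=0$, and the error measure of [10] is $\delta=\|p\|+\|q\|$. Clearly

$$1-\|q\|\le\lambda x_iy_i\le1+\|q\|,\qquad i=1,\dots,n.\tag{3}$$

**IHPE1 algorithm** [10]

**Initialization:** Choose any state $(x^0,y^0,\lambda_0,\bar x^0)$ with $\delta\le\beta_2$.

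**Iterations:** For $k=0,1,\dots$, start from the state $(x^k,y^k,\lambda_k,\bar x^k)$.

1. Perform one of the following updates, keeping $(x,y)$ fixed.

   **(a)** If $\|u\|<R$, replace $\lambda$ by the largest value for which $\delta\le\beta_1$.

   **(b)** If $\|u\|\ge R$, replace $\bar x$ by $\bar x-\theta\frac{\lambda}{\nu}(Mx+b-y)$, with the largest $\theta\in[0,1]$ for which the resulting state has $\delta\le\beta_1$.

2. At the updated state, solve the Newton system
$$(\lambda M+\nu I)d^x-\lambda d^y=-\sqrt\nu\,p,\qquad\lambda(Yd^x+Xd^y)=-q,\tag{4}$$
and set $(x^{k+1},y^{k+1},\lambda_{k+1},\bar x^{k+1})=(x+d^x,\,y+d^y,\,\lambda,\,\bar x)$.

We say that an iteration has type (a) or type (b) according to its update. A superscript $k$ on $z,u,p,q$ refers to the state at the start of iteration $k$.

## 3 The Centering Step.

The first lemma shows that step 2 removes the linear residual and brings the error back to at most $\beta_2$.

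**Lemma 3.1.** *At a state with $\delta\le\beta_1$, system (4) has a unique solution. The vectors $x'=x+d^x$ and $y'=y+d^y$ are positive, and the residuals of $(x',y',\lambda,\bar x)$ satisfy $p'=0$ and $\|q'\|\le\beta_2$.*

**Proof.** Eliminating $d^y$ leaves a system for $d^x$ with matrix $\lambda M+\nu I+\lambda X^{-1}Y$. This matrix is positive definite, hence invertible. Substituting (4) into (2) gives $p'=0$ and $q_i'=\lambda d^x_id^y_i$.

Multiplying the first equation of (4) by $d^x$, we get

$$\sum_iq_i'\ \ge\ \nu\|d^x\|^2+\sqrt\nu\,\langle p,d^x\rangle\ \ge\ -\frac{\|p\|^2}{4}.$$

The second equation and the inequality $4st\le(s+t)^2$, with $s=\lambda y_id_i^x$ and $t=\lambda x_id_i^y$, give $4\lambda x_iy_i\,q_i'\le q_i^2$. Since $\lambda x_iy_i\ge1-\beta_1$ by (3),

$$\|q'\|\le\sum_i|q_i'|=2\sum_i\max\{q_i',0\}-\sum_iq_i'\le\frac{\|q\|^2}{2(1-\beta_1)}+\frac{\|p\|^2}{4}\le\frac{\delta^2}{2(1-\beta_1)}\le\beta_2.$$

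Finally, the numbers $\lambda y_ix_i'$ and $\lambda x_iy_i'$ have sum $1+\lambda x_iy_i>0$ and product $\lambda x_iy_i(1+q_i')>0$. Hence both are positive. ∎

## 4 The Two Updates.

The second lemma shows that each update makes a fixed amount of progress.

**Lemma 4.1.** *At a state with $\delta\le\beta_2$, step 1 is well defined. Moreover:*

i) *update (a) multiplies $\lambda$ by at least $1+\hat\rho$;*

ii) *update (b) decreases $\|\bar x-x^*\|^2$ by at least $\hat h$, for every $x^*\in S^*$.*

**Proof.** Both maxima exist, because $\delta$ is continuous, leaving the state unchanged is admissible, and (3) bounds the admissible values of $\lambda$ from above.

Write $r=\|u\|$. For $t\ge0$, the two updates act on the residuals as follows:

$$\begin{aligned}\lambda&\to(1+t)\lambda:&(p,q)&\to\big(p+tz,\ q+t(q+e)\big),\\ \bar x&\to\bar x-tz/\sqrt\nu:&(p,q)&\to(p+tz,\ q).\end{aligned}\tag{5}$$

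Also, $\|z\|\le r+\|p\|$. In case (a), therefore, $\delta$ grows by at most

$$t\big(r+\|p\|+\|q\|+\sqrt n\big)\le t\big(R+\beta_2+\sqrt n\big).\tag{6}$$

For $t=\hat\rho$ this is $\Delta$, so $t=\hat\rho$ is admissible and i) holds.

In case (b), $\delta$ grows by at most $t(r+\|p\|)$. Since $\Delta<r$, the chosen step satisfies

$$\frac{\Delta}{r+\|p\|}\le\theta\le1.\tag{7}$$

Take $x^*\in S^*$, and put $y^*=Mx^*+b$ and $a=\sqrt\nu\,(\bar x-x^*)$. Using the monotonicity of $M$, the relation $\langle x^*,y^*\rangle=0$, the non-negativity of $x,y,x^*,y^*$, and (3), we find

$$\langle z,a+u\rangle=\lambda\langle M(x-x^*)+y^*-y,\ x-x^*\rangle\ \ge\ -\lambda\langle x,y\rangle\ \ge\ -(1+\|q\|)\,n.\tag{8}$$

The update replaces $a$ by $a-\theta z$. From $\theta\le1$, $p=z+u$, (8), and $4n\le r^2$,

$$\begin{aligned}\|a\|^2-\|a-\theta z\|^2&\ge\theta\big(2\langle z,a\rangle-\|z\|^2\big)\\&=\theta\big(r^2-\|p\|^2+2\langle z,a+u\rangle\big)\\&\ge\theta\,(r+\|p\|)\Big(r-\|p\|-(1+\|q\|)\frac r2\Big).\end{aligned}$$

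As $r\ge2$, the last factor is at least $(1-\|p\|-\|q\|)\,r/2\ge(1-\beta_2)R/2$. By (7), the decrease is at least $\Delta(1-\beta_2)R/2=\nu\hat h$, which proves ii). ∎

After the first Newton step we have $p=0$, and update (b) reads $\bar x\to(1-\theta)\bar x+\theta x$. From then on, the extragradient step simply moves the base point toward the current iterate.

## 5 Convergence and Complexity.

It remains to count the iterations of each type. When $S^*\ne\emptyset$, let $d_0$ be the distance from $\bar x^0$ to $S^*$, and define for $\epsilon>0$

$$L=\Big(1+\frac1{\hat\rho}\Big)\log_2\frac{H}{\lambda_0\epsilon},\qquad K(\epsilon)=1+\lfloor L\rfloor+\Big\lfloor\frac{d_0^2}{\hat h}\Big\rfloor.$$

This is the bound (38) of [10].

**Theorem 5.1.** *Algorithm IHPE1 is well defined, and every $(x^k,y^k,\lambda_k,\bar x^k)$ is a state with $\delta\le\beta_2$. If $S^*\neq\emptyset$, then:*

i) *at most $\lfloor d_0^2/\hat h\rfloor$ iterations have type (b);*

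ii) *$1/\lambda_k\to0$ Q-linearly, the sequence $\{(x^k,y^k)\}$ is bounded, and all its accumulation points are complementary pairs;*

iii) *if $0<\epsilon\le H/\lambda_0$, then $(x^k,y^k)$ is an $\epsilon$-solution for some $k\le K(\epsilon)$.*

**Proof.** Lemmas 4.1 and 3.1 give the first assertion by induction, together with $p^k=0$ for $k\ge1$. Thus, if iteration $k\ge1$ has type (a), then $\|z^k\|=\|u^k\|<R$, and (2) and (3) yield

$$\|Mx^k+b-y^k\|\le\frac H{\lambda_k},\qquad\langle x^k,y^k\rangle\le\frac H{\lambda_k}.\tag{9}$$

To prove i), let $x^*$ be a point of $S^*$ nearest to $\bar x^0$. The non-negative quantity $\|\bar x^k-x^*\|^2$ starts at $d_0^2$. It is unchanged by iterations of type (a), and it drops by at least $\hat h$ at each iteration of type (b).

To prove ii), note that by i) all sufficiently late iterations have type (a). For these, $\lambda_{k+1}\ge(1+\hat\rho)\lambda_k$, the base point is constant, and $\|x^k-\bar x^k\|<R/\sqrt\nu$. So $1/\lambda_k\to0$ Q-linearly and $\{x^k\}$ is bounded. By (9), $\{y^k\}$ is bounded too, and every accumulation point is a complementary pair.

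To prove iii), note that $L\ge0$. By i), at least $\lfloor L\rfloor+2$ of the iterations $0,\dots,K(\epsilon)$ have type (a). Let $k$ be the last of them. Then $k\ge1$, and more than $L$ iterations of type (a) precede it. Bernoulli's inequality gives $(1+\hat\rho)^{1+1/\hat\rho}\ge2$, so

$$\lambda_k\ge(1+\hat\rho)^L\lambda_0\ge H/\epsilon.$$

The conclusion follows from (9). ∎

For $\epsilon>H/\lambda_0$, the bound cannot be read literally in all cases, because $K(\epsilon)\to-\infty$ as $\epsilon\to\infty$. Proposition 7.1 shows that it holds whenever it is non-negative, and that otherwise the starting pair is already an $\epsilon$-solution.

## 6 Conclusions.

The convergence and complexity theory of IHPE1 follows, with the stated constants, from one estimate for the Newton step and one for the updates. Apart from the solvability of the Newton system, the monotonicity of $M$ enters in just two inequalities, one in each lemma. We have not considered the predictor-corrector variant of the algorithm, whose bound is stated without proof in [10].

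## 7 Appendix.

Here we extend item iii) of Theorem 5.1 to the remaining tolerances. The counting argument, both above and in [10], needs $L\ge0$. When $L<0$ we use instead that a large residual forces the base point to be far from $S^*$.

**Proposition 7.1.** *If $S^*\ne\emptyset$ and $\epsilon>H/\lambda_0$, then $(x^k,y^k)$ is an $\epsilon$-solution for some $k\le\max\{0,K(\epsilon)\}$.*

**Proof.** Put $\tau=\lambda_0\epsilon/H>1$. Suppose that none of the iterates $0,\dots,j$ is an $\epsilon$-solution, where $j\ge0$. It suffices to show that $K(\epsilon)>j$.

By (3) and $\lambda_k\ge\lambda_0$, every iterate has $\langle x^k,y^k\rangle\le H/\lambda_0<\epsilon$. So for $k\le j$ we must have $\|Mx^k+b-y^k\|>\epsilon$, and hence $\|z^k\|>\tau R$. Since $p^k=0$ for $k\ge1$, the iterations $1,\dots,j$ have type (b). Let $x^*$ be a point of $S^*$ nearest to $\bar x^0$, and put $a=\sqrt\nu\,(\bar x^j-x^*)$. Lemma 4.1 gives

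$$\frac{d_0^2}{\hat h}\ge j-1+\frac{\|a\|^2}{\nu\hat h}.\tag{10}$$

Now consider state $j$. Inequality (8) holds at any state, and with $u=p-z$ it gives $\langle z,a\rangle\ge\|z\|^2-\langle z,p\rangle-(1+\|q\|)n$. Divide by $\|z\|>\tau R$, and use $n\le R^2/4$ and $R\ge2$, to obtain

$$\|a\|\ge\tau R-\|p\|-(1+\|q\|)\frac R4\ge R\Big[\Big(\tau-\frac34\Big)+\frac{1-\beta_2}2\Big].$$

The inequalities $(s+t)^2\ge4st$ and $\log_2\tau\le2(\tau-1)$ then yield

$$\|a\|^2\ge(1-\beta_2)R^2\Big(2\tau-\frac32\Big)\ge\nu\hat h\,\frac{2R}{\Delta}\Big(\frac12+\log_2\tau\Big).$$

We have $R/\Delta\ge2$ and $1+1/\hat\rho=(\beta_1+\sqrt n+R)/\Delta\le2R/\Delta$. Since $L=-(1+1/\hat\rho)\log_2\tau$, it follows that $\|a\|^2/(\nu\hat h)\ge2-L$. By (10), $L+d_0^2/\hat h\ge j+1$, and therefore

$$K(\epsilon)>L+d_0^2/\hat h-1\ge j.\qquad∎$$
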